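# Minimum Length Rectangular Partitions with Few Holes: an Exact Algorithm with ETH-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rectilinear polygon contains $h\ge1$ disjoint holes, each a point or a rectilinear polygon. We want to divide it into rectangles with no hole inside, using cuts of least total length. It has been known since 1982 that this takes polynomial time without holes and is $\mathcal{NP}$-hard with them. We determine how the difficulty depends on the number of holes. If the instance has $n$ vertices, of which $k$ belong to holes, an optimal partition can be found with $k^{O(\sqrt h)}n^{O(1)}$ operations. For point holes or rectangular holes this is $2^{O(\sqrt h\log h)}n^{O(1)}$, whatever the outer polygon. For arbitrary polygonal holes we prove that the problem is W[1]-hard with parameter $h$. Assuming the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(h)\,n^{o(\sqrt h)}$ for any computable $f$. Both hardness results hold when the outer polygon is a rectangle and the coordinates are polynomially bounded integers.

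**Keywords:** Rectangular Partition, Exact Algorithms, Parameterized Complexity, Planar Graphs.

## 1 Introduction

Let $R$ be a simple rectilinear polygon whose interior contains $h$ pairwise disjoint *holes*. Each hole is a point or a simple rectilinear polygon. A *rectangular partition* divides the remaining surface into axis-parallel rectangles, none of which has a point hole in its interior. Its *length* is the total length of the cuts, the given boundaries being free. We look for a partition of minimum length.

Coordinates are integers. We write $n$ for the number of vertices of the instance and $k$ for the number of vertices of the holes, counting a point hole as one vertex.

Lingas, Pinter, Rivest and Shamir [9] introduced this problem to define routing channels in VLSI layouts. They solved it in polynomial time for $h=0$ and proved it $\mathcal{NP}$-hard in general. De Meneses and de Souza [13] computed exact solutions for a rectangle with point holes. They also tabulated nine variants, according to the outer boundary and the kind of holes, and proposed to carry exact methods over to general polygons and holes.

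That classification puts a polygon with three holes and a polygon with thousands of them in the same class. It also makes no distinction between a point and an intricate obstacle. We prove two results that separate these cases.

1. All variants with $h\ge1$ can be solved with $k^{O(\sqrt h)}n^{O(1)}$ arithmetic operations (Theorem 4.1). The exponent of $n$ is an absolute constant, so the outer boundary affects only the polynomial factor.
2. With polygonal holes the problem is W[1]-hard with parameter $h$. Under ETH the exponent $\sqrt h$ is optimal up to a constant factor (Theorem 5.1).

Thus the problem is fixed-parameter tractable in $h$ when the holes have bounded size. For unrestricted holes it is not, unless FPT = W[1].

The second result needs a new kind of reduction. We cannot spend a hole on each binary choice, so large tables must be stored in the boundaries of a few holes. We cover these boundaries with thin teeth. The length of a partition then measures the *area* of certain large rectangles, and areas give products of variables. From these products we assemble linear equations.

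Section 2 reviews earlier work. Section 3 proves a structural property of optimal partitions. Section 4 gives the algorithm and Section 5 the lower bound. Section 6 states the limits of the results.

## 2 Previous Work: short overview

For polygons without holes, the $O(n^4)$ dynamic program of [9] was improved to $O(n^3)$ by Kim, Lee and Ahn [8]. Work on instances with holes has mostly concerned approximation. For a rectangle with point holes, Gonzalez and Zheng [6] proved the ratio $1.75$ for guillotine partitions, and Mitchell's method [14] gives an approximation scheme. The integer programs of [13] are exact, but come with no subexponential bound on the running time.

Table 1 lists the variants under the names used in [5, 13], together with our bounds. We have not found an earlier classification in terms of $h$.

| Problem | Outer boundary | Holes | Status in [13] | This paper |
|---|---|---|---|---|
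| RPHF | polygon | none | polynomial | |
| RGNLP, RPNLP | rectangle, polygon | points with distinct coordinates | open | $2^{O(\sqrt h\log h)}n^{O(1)}$ |
| RGP, RPP | rectangle, polygon | points | $\mathcal{NP}$-hard | $2^{O(\sqrt h\log h)}n^{O(1)}$ |
| RGRP, RPRP | rectangle, polygon | polygons | $\mathcal{NP}$-hard | $n^{O(\sqrt h)}$, tight under ETH |
| RGRPP, RPRPP | rectangle, polygon | polygons and points | $\mathcal{NP}$-hard | $n^{O(\sqrt h)}$, tight under ETH |

Table 1: Minimum length rectangular partitions with $h$ holes.

Minimizing the *number* of rectangles behaves differently, since it remains polynomial with polygonal holes (see [4]). The closest parameterized result we know is due to Hoffmann and Okamoto [7]. They showed that minimum weight triangulation is fixed-parameter tractable in the number of inner points.

Our proofs use the following earlier ideas.

- The sliding argument of Section 3 refines that of [9].
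- Costs are attached to rectangles as in the set partitioning model of [13].
- Lemma 4.1 combines tree decompositions built from root paths [3, 15], the Voronoi diagram technique of Marx and Pilipczuk [12], and the layering of Lipton and Tarjan [10].
- The recursion over components in Section 4.2 follows Arnborg, Corneil and Proskurowski [1].
- The reduction starts from the Grid Tiling problem of Marx [11].

## 3 Definitions and Fundamental Results

**Definition 3.1** *The* obstacles *are the closed holes and the closure $O_0$ of the exterior of $R$. The* free region $\Omega$ *is the complement of their union. A* feasible rectangle *is an open axis-parallel rectangle contained in $\Omega$. A* partition *is a finite family of disjoint feasible rectangles, called* faces, *whose closures cover $\Omega$. Its* cuts *are the parts of the boundaries of the faces that lie in $\Omega$.*

The *weight* of a rectangle is its width plus its height. The weight of a partition is the sum of the weights of its faces. It equals the length of the partition plus half the perimeter of the obstacles, so we may minimize either quantity.

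The *grid* consists of the horizontal and vertical lines through the vertices of the instance. Its *cells* are the elementary open rectangles contained in $\Omega$. A *grid segment* lies on a grid line and joins two intersections of grid lines. A *hole segment* is defined in the same way, using only the lines through vertices of holes. There are $O(n^3)$ grid segments and $O(k^3)$ hole segments.

**Definition 3.2** *Given a partition and a line $\ell$, take the union of the relative interiors of all sides of faces that lie on $\ell$. The connected components of this union are called* seams. *A seam is* anchored *if it meets an obstacle.*

Seams are open segments, and each face has four of them. Where four faces meet at a point, the four arms belong to different seams.

**Lemma 3.1** *Seams are pairwise disjoint. A seam that meets an obstacle lies on a line through a vertex of that obstacle. If the obstacle is not a point, their intersection has positive length.*

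**Proof:** If a point were interior to a horizontal side of one face and to a vertical side of another, the two faces would overlap. This proves the first claim.

The second claim is clear for a point hole. Suppose a seam meets a polygonal obstacle at $p$. Then $p$ is interior to a side of some face. It cannot be interior to an edge of the obstacle perpendicular to that side, since this edge would enter the face. Hence $p$ lies on an edge parallel to the seam. The seam is open, so it overlaps this edge in positive length. □

**Theorem 3.1** *There is an optimal partition in which every seam is anchored. In particular, its faces have their sides on the grid.*

**Proof:** Fix $q$ such that some partition has at most $q$ faces. Any sequence of such partitions has a subsequence whose faces converge. The nondegenerate limits form a partition whose weight is at most the limiting weight. So the minimum weight is attained among partitions with at most $q$ faces.

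Among the minimizers, keep those with the fewest faces. They form a compact set, because no face can degenerate in a limit. Choose one that maximizes the sum of the coordinates of all corners of all faces.

Suppose it has a seam $\sigma\subset\Omega$, say a horizontal one. The faces having $\sigma$ as a seam cover it both from above and from below. For small $\varepsilon$, the open strip of height $2\varepsilon$ centered on $\sigma$ is covered by the closures of these faces and contains no point hole. It therefore lies in $\Omega$.

We may thus move $\sigma$ slightly up or down, changing only these faces. The weight is an affine function of the displacement, so by minimality it is constant. Moving $\sigma$ up increases the sum of the coordinates, a contradiction.

By Lemma 3.1 the chosen partition lies on the grid. There are finitely many partitions on the grid, so the best of those obtained as $q$ varies is optimal. □

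## 4 An Exact Algorithm: decomposition along seams

Fix a partition $\mathcal P$ as in Theorem 3.1, and assume $h\ge1$. We first show that $\mathcal P$ can be split recursively along $O(\sqrt h)$ seams at a time, all but a constant number of which are hole segments. We then search through all splittings of this kind.

### 4.1 The Contact Graph

Let $\Gamma$ be the graph whose vertices are the faces, the seams and the obstacles. Join each face to its four seams, and each seam to one obstacle that it meets.

The graph $\Gamma$ is planar. Indeed, the faces, the seams and the interiors of the polygonal obstacles are disjoint connected sets, and the edges between them represent contacts of positive length. A point hole has degree at most one, since seams are disjoint. Also, every vertex of $\Gamma$ is within distance 2 of an obstacle.

Recall that a *tree decomposition* of a graph assigns a *bag* of vertices to each node of a tree. Every edge lies in some bag, and the nodes whose bags contain a given vertex form a nonempty subtree.

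**Lemma 4.1** *Let $Y$ be the set of vertices within distance 4 of $O_0$. Then $\Gamma$ has a tree decomposition in which each bag has $O(\sqrt h)$ vertices, at most 63 of them in $Y$.*

**Proof:** Start with a breadth-first tree on $Y$ rooted at $O_0$, and make each obstacle outside $Y$ a further root. Attach the remaining vertices along shortest paths to the vertices already chosen. This gives a spanning forest $\Phi$ with at most $h+1$ trees, each of depth at most 6. Let $\Phi_0$ be the tree containing $Y$.

*Step 1: passing to a dual graph.* Add edges to turn $\Gamma$ into a simple plane triangulation. Let $D$ be the spanning subgraph of its dual formed by the edges that do not cross $\Phi$. Since $\Phi$ is a forest, $D$ is connected. By Euler's formula its cycle rank $|E(D)|-|V(D)|+1$ is one less than the number of trees, hence at most $h$.

For a triangle $\Delta$, let $X_\Delta$ be the union of the paths of $\Phi$ from its three corners to their roots. Then $|X_\Delta|\le21$. A vertex $v$ belongs to $X_\Delta$ exactly when $\Delta$ has a corner in the subtree of $v$.

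A closed curve running closely around this subtree visits precisely these triangles. The only edge of $\Phi$ it can cross is the parent edge of $v$, and it crosses that edge once. So these triangles induce a connected subgraph of $D$. Moreover, each edge of $\Gamma$ lies in some $X_\Delta$. Replacing each $\Delta$ by $X_\Delta$ therefore turns a tree decomposition of $D$ into one of $\Gamma$.

Call a triangle *outer* if it has a corner in $\Phi_0$. Only outer triangles have $X_\Delta\cap Y\ne\emptyset$, and they all lie on the face of $D$ that contains $\Phi_0$. It suffices to decompose $D$ with bags of size $O(\sqrt h)$ containing at most three outer triangles.

*Step 2: reducing $D$.* As long as more than one vertex remains and some vertex has degree at most 2, remove such a vertex. If it had two nonadjacent neighbors, join them by an edge drawn along the removed path. The graph stays connected and plane, its cycle rank does not increase, and the remaining outer triangles stay on a common face.

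The final graph $D'$ is a single vertex or has minimum degree at least 3. Hence it has at most $2h$ vertices. By undoing the removals, a tree decomposition of $D'$ extends to $D$ with new bags of size at most 3.

*Step 3: decomposing $D'$.* We may assume that $D'$ has more than one vertex. Add a vertex $a$ adjacent to all vertices on the common face, and divide the graph into layers by distance from $a$. The outer triangles are in layer 1.

Apply the construction of Step 1 to this graph, with a single breadth-first tree as the forest. The dual subgraph is now a tree. We obtain a tree decomposition with at most three vertices of each layer in each bag.

Let $t=\lceil\sqrt h\,\rceil$. Among the layers numbered 2 or more, some residue class modulo $t$ contains a set $Z$ of at most $2h/t$ vertices. Deleting $Z$ and $a$ leaves groups of at most $t+1$ consecutive layers, with no edges between groups. Restrict a copy of the decomposition to each group, join the copies into one tree, and add $Z$ to all bags. Each bag has at most $3(t+1)+2h/t$ vertices, at most three of them in layer 1. □

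**Proposition 4.1** *There is a rooted tree with a set of seams $\Sigma_\tau$ at each node $\tau$, empty at the root, such that:*

*(i) the four seams of each face $F$ belong to $\Sigma_{\tau(F)}$ for some node $\tau(F)$;*

*(ii) the nodes whose sets contain a given seam form a subtree;*

*(iii) each $\Sigma_\tau$ has $O(\sqrt h)$ seams, and the closures of all but at most 252 of them are hole segments.*

**Proof:** In each bag of Lemma 4.1, delete the obstacles and replace each face by its four seams. Attach an empty bag as the root. Property (i) is immediate. Property (ii) holds because the subtree of a seam meets the subtree of each adjacent face.

A seam within distance 3 of $O_0$ can only come from a member of the bag that lies in $Y$. So $\Sigma_\tau$ contains at most $4\cdot63=252$ such seams.

Let $\sigma$ be any other seam. Each endpoint of $\sigma$ is a corner of an adjacent face, and lies on the line of a perpendicular seam $\sigma'$ of that face. Neither $\sigma$ nor $\sigma'$ is adjacent to $O_0$, so both meet holes. By Lemma 3.1 the closure of $\sigma$ is a hole segment. □

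### 4.2 The Dynamic Program

Let $\mathcal S$ be the family of all sets consisting of at most 252 grid segments and at most $c\sqrt h$ hole segments, where $c$ is the constant in Proposition 4.1(iii). Then $|\mathcal S|\le k^{O(\sqrt h)}n^{O(1)}$. Identifying seams with their closures, we have $\Sigma_\tau\in\mathcal S$ for all $\tau$.

For $\Sigma\in\mathcal S$, call two cells adjacent if they share a side not covered by $\Sigma$. The resulting connected components are the *pieces* of $\Sigma$. The empty set has a single piece $U_0$, made of all cells.

For each piece $U$ of each member of $\mathcal S$, define $\operatorname{val}(U)$ as the least of the following numbers, or as $\infty$ if there are none:

- the weight of $U$, if $U$ is the set of cells of a feasible rectangle;
- $\sum_i\operatorname{val}(U_i)$, for each $\Sigma\in\mathcal S$ such that $U$ is the union of two or more pieces $U_i$ of $\Sigma$.

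**Theorem 4.1** *For $h\ge1$, a partition of minimum length can be computed with $k^{O(\sqrt h)}n^{O(1)}$ arithmetic operations.*

**Proof:** Treating the pieces in order of size, we compute all values with $|\mathcal S|^{O(1)}n^{O(1)}$ operations. Each finite value is the weight of a division of the piece into feasible rectangles, which can be recovered by backtracking. It remains to show that $\operatorname{val}(U_0)$ is at most the weight of $\mathcal P$.

Every piece of $\Sigma_\tau$ is a union of faces of $\mathcal P$. We prove the following claim by induction from the leaves. *If $U$ is a piece of $\Sigma_\tau$, and $\tau(F)$ lies in the subtree of $\tau$ for each face $F$ of $U$, then $\operatorname{val}(U)$ is at most the total weight of these faces.*

**Case 1:** Some face $F$ of $U$ has $\tau(F)=\tau$. By (i), $F$ is itself a piece of $\Sigma_\tau$. Hence $U=F$ and the claim holds.

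**Case 2:** There is no such face. Two faces of $U$ that contain adjacent cells share a seam outside $\Sigma_\tau$. By (ii) they are assigned to the subtree of the same child of $\tau$. Since $U$ is connected, all its faces are assigned to the subtree of one child $\tau'$.

A side separating a face $F$ of $U$ from a cell outside $U$ lies on a seam that belongs to both $\Sigma_\tau$ and $\Sigma_{\tau(F)}$. By (ii) this seam belongs to $\Sigma_{\tau'}$. So $U$ is a union of pieces of $\Sigma_{\tau'}$, and the induction hypothesis applies to each of them. If there is only one piece we are done. Otherwise we use the second rule in the definition of $\operatorname{val}$.

Applied at the root, the claim proves the theorem. □

**Corollary 4.1** *If each hole has a bounded number of vertices, then $2^{O(\sqrt h\log h)}n^{O(1)}$ operations suffice. For arbitrary holes, $n^{O(\sqrt h)}$ operations suffice.*

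## 5 A Matching Lower Bound: polygons with teeth

An instance of *Grid Tiling* consists of integers $g,m$ and sets $L_{ij}\subseteq\{1,\dots,m\}^2$ for $1\le i,j\le g$. It is solvable if there are $a_1,\dots,a_g$ and $b_1,\dots,b_g$ with $(a_i,b_j)\in L_{ij}$ for all $i,j$. This problem is W[1]-hard with parameter $g$. Under ETH it has no algorithm running in time $f(g)\,m^{o(g)}$ for computable $f$ (see [11] and [2, Chapter 14]).

We first rewrite it as the minimization of a quadratic function with arbitrary one-variable terms. We then build a polygon with $O(g^2)$ holes whose optimal partition performs this minimization.

### 5.1 A Quadratic Problem on Tracks

Take horizontal *tracks* numbered $0,\dots,2g+1$ from bottom to top. A *hub* $v$ has an integer position $p(v)$. It occupies one track (a *single* hub) or two consecutive tracks (a *double* hub). The double hubs are as follows.

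| Hub | Indices | Tracks | Position |
|---|---|---|---|
| $x_{ij}$ | $1\le i\le g,\ 0\le j\le g$ | $2i-1,\ 2i$ | $3(4j+2i)$ |
| $y_{ij}$ | $0\le i\le g,\ 1\le j\le g$ | $2i,\ 2i+1$ | $3(4j+2i-1)$ |
| $z_{ij}$ | $1\le i,j\le g$ | $2i-1,\ 2i$ | $3(4j+2i-2)$ |

On tracks $1,\dots,2g$, the pairs of consecutive double hubs are exactly the pairs contained in the triples
$$\{x_{i,j-1},\,y_{i-1,j},\,z_{ij}\},\qquad\{x_{ij},\,y_{ij},\,z_{ij}\}\qquad(1\le i,j\le g),\tag{1}$$
and each pair occurs once. For every such pair $\alpha,\beta$, with $\alpha$ on the left, put two single hubs $v,v'$ on that track at positions $p(\alpha)+1$ and $p(\alpha)+2$.

A *link* is a part of a track between consecutive hubs, or between an end of the track and the nearest hub. The links $\alpha v$, $vv'$ and $v'\beta$ are called *active*. Let $N=O(g^2)$ be the number of hubs, and let $M=12m^2$.

**Lemma 5.1** *In polynomial time one can compute functions $f_v:\{0,\dots,M\}\to\mathbb Z$, with polynomially bounded values, such that*
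$$E(u)=\sum_v f_v(u_v)+2\sum_{vw\text{ active}}u_vu_w$$
*is nonnegative on $\{0,\dots,M\}^N$ and has a zero if and only if the Grid Tiling instance is solvable.*

**Proof:** Let the name of each hub $v$ also denote the variable $u_v-6m^2$. For each triple $\{\alpha,\beta,\gamma\}$ in (1), take the term $(\alpha+\beta+\gamma)^2$. For each pair $\alpha,\beta$ with single hubs $v,v'$, take
$$(\alpha+v+v')^2+(v'-\alpha+\beta)^2.\tag{2}$$
The mixed terms of (2) add up to $2(\alpha v+vv'+v'\beta)-2\alpha\beta$, and the square of the triple cancels $-2\alpha\beta$. Finally, add 1 for each violation of the conditions
$$x_{ij}\in\{m,2m,\dots,m^2\},\qquad y_{ij}\in\{1,\dots,m\},\qquad -z_{ij}\in\{ma+b:(a,b)\in L_{ij}\}.$$
The total is nonnegative. It has the required form, because the shift by $6m^2$ creates only one-variable terms and constants.

A number has at most one representation $ma+b$ with $1\le b\le m$. So at a zero of $E$ we have $x_{i,j-1}=x_{ij}=ma$ and $y_{i-1,j}=y_{ij}=b$ for some $(a,b)\in L_{ij}$. This solves the instance.

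Conversely, given a solution, set $x_{ij}=ma_i$, $y_{ij}=b_j$ and $z_{ij}=-ma_i-b_j$. In (2) set $v'=\alpha-\beta$ and $v=\beta-2\alpha$. All values lie in $[-6m^2,6m^2]$ and all terms vanish. □

Each track will have two *walls*, a floor and a ceiling. The *walls of a hub* are the floor of its lowest track and the ceiling of its highest track. One of them is called its *base* and the other its *crown*.

For a double hub, the base is the floor. For $\alpha,v,v',\beta$ as above, the base of $v$ is the wall it shares with $\alpha$, and the base of $v'$ is the wall it shares with $\beta$. We say that $v$ *controls* the links $\alpha v$ and $vv'$, and that $v'$ controls $v'\beta$. Thus each active link has exactly one controlling hub, whose base is a wall of both hubs of the link.

### 5.2 The Polygon

Set
$$A=1000MN^2,\qquad J=10A(18g+1),\qquad T=(4g+4)(J+1),$$
$$\mu=T+5AN+10,\qquad \Lambda=\mu(M+1).$$
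The polygon also depends on an integer $K$ and on an integer function $\kappa_v$ on $\{0,\dots,M\}$ for each hub. These are chosen in Section 5.4. Until then we assume only that
$$K\ge10\Lambda T,\qquad \kappa_v\text{ is nonincreasing},\qquad 0.9K\le\kappa_v\le1.1K.\tag{3}$$
Put $s=5K$ and $H=100KMN$.

**Columns.** For $0\le j\le J$, *tooth* $j$ is the vertical strip $j(s+1)\le x\le j(s+1)+1$. The strips of width $s$ between consecutive teeth are *gaps*. Teeth and gaps are called *columns*. There are $T$ pairs consisting of a wall and a tooth.

The *offset* of tooth $j$ from hub $v$ is $|j-10Ap(v)|$. The teeth of offset at most $A$ form the *core* of $v$. Let $I_v(u)$ consist of the teeth of offset at most $A+u$ and the gaps adjacent to them.

**Levels.** The *band* of track $t$ is $2tH\le y\le(2t+1)H$. The band of a hub is the smallest horizontal strip containing the bands of its tracks, so its height is $H$ or $3H$.

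Levels are measured outward from a band. Level $\lambda$ means $y=(2t+1)H+\lambda$ for the ceiling of track $t$, and $y=2tH-\lambda$ for its floor. In each column the track extends from its floor to its ceiling, whose levels are as follows.

| Place | Level of the wall |
|---|---|
| any gap | $2K$ |
| crown of $v$, core tooth | $\kappa_v(0)$ |
| crown of $v$, tooth of offset $A+i$, $1\le i\le M$ | $\kappa_v(i)$ |
| base of $v$, core tooth | $0$ |
| base of $v$, tooth of offset $A+i$, $1\le i\le M$, on the side of a link controlled by $v$ | $\mu i$ |
| any other tooth | $\Lambda$ |

Each wall is thus a comb whose teeth point into the track.

**Openings.** For each double hub $v$, add all the space between its two tracks over the columns of $I_v(M+1)$. The two inner walls disappear in this *opening*.

Let $Q$ be the union of the tracks and the openings. It is a rectilinear polygon with holes. Each hole lies between two consecutive openings that join the same pair of tracks, so there are fewer than $N$ holes.

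```
track t+1   --link--+--------+--link--[single hub]--link--
obstacle    ######  | double |  ##########################
track t     --link--+--hub---+--link--[single hub]--link--
```

Figure 1: Schematic view near a double hub, with the teeth omitted.

**Definition 5.1** *A* regular partition *of $Q$ is obtained as follows. Give each hub $v$ an interval of columns $I_v\subseteq I_v(M)$ containing a core tooth. Give each link the columns between the intervals of its hubs, or between the interval of its hub and the end of the track.*

*Each hub and each link receives one feasible rectangle, its* room, *spanning exactly its columns. The levels of the horizontal sides of the room, measured as for its two walls, are at least $-K/4$. The other faces are:*

- *for each wall and each column where that wall is present, the* filler *between the wall and the room, unless it is empty;*
- *on each side of a double hub, the* plug, *which is the part of the opening between the rooms of the two links.*

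Only fillers in teeth can be empty, since each room has a tooth on each of its two walls.

### 5.3 Optimality and Weight of Regular Partitions

**Proposition 5.1** *Under (3), some optimal partition of $Q$ is regular.*

**Proof:** A *shaft* is a connected component of the intersection of $Q$ with an open gap. Let $S$ be the number of shafts. Let $V\le6NH$ be twice the sum of the heights of the bands of the hubs.

*Step 1: an upper bound.* Take $I_v=I_v(0)$ for all $v$, and make all rooms as tall as possible. Each shaft has two horizontal cuts, except for $2(M+1)$ shafts in each opening, which have four. The horizontal cuts in teeth have total length at most $T$.

The vertical sides of the hub rooms have length $V$ inside their bands. Every other vertical cut lies on a side of a tooth, between level 0 and the wall. There is none at the core teeth of a crown. The other crown teeth, of which there are $2M$ per hub, have level at most $1.1K$. All remaining teeth have level at most $\Lambda$. Hence the optimal length is at most
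$$2sS+4s(M+1)N+T+V+4.4KMN+2\Lambda T\ \le\ 2sS+V+50KMN.\tag{4}$$

*Step 2: finding the rooms.* Let $\mathcal P$ be an optimal partition on the grid, as given by Theorem 3.1. Its faces span whole columns. The *cost* of a shaft is the length of the cuts inside it or on its vertical sides. No cut is counted for two shafts.

Call a face meeting a shaft *narrow* if it spans only that gap, and *wide* otherwise. The top and bottom faces of a shaft are narrow, because they reach level $2K$. If all its faces are narrow, the shaft costs at least $2H$. Otherwise it has at least two horizontal cuts. So every shaft costs at least $2s$.

By (4), the excesses of the costs over $2s$ add up to at most
$$V+50KMN\le650KMN^2<AK.$$
Among any $2A$ shafts, one therefore has excess less than $K/2$. Such a shaft has exactly three faces, and the middle one is wide. Suppose that both neighboring teeth have level $\lambda$ on one of its walls. Then the middle face has level greater than $\lambda-K/4$ on that side. Otherwise the two sides of the narrow face would cost at least $K/2$.

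For each hub, choose such a shaft among the $2A$ shafts between its core teeth. For each link, choose one among $2A$ shafts of that link that are away from the openings and whose neighboring teeth all have level $\Lambda$. Call the middle faces *main faces*.

The main face of a hub $v$ contains a core tooth, and its level on the crown side exceeds $0.65K>\Lambda$. It is thus confined to $I_v(M)$. Every main face meets the middle line of each of its tracks. It follows that the main faces are distinct and appear along each track in the order of their hubs and links.

*Step 3: the main faces abut.* Mark the parts of the vertical sides of the main faces of hubs that lie in the bands of those hubs. These $2N$ segments are cuts, of total length at least $V-KN$.

Suppose the main face of a link fails to reach the main face of a neighboring hub, or the end of its track. Its side then gives one more cut, of length at least $H-K/2$, which we also mark. Each marked segment lies on a side of one shaft, and each other shaft costs at least $2s$. So the length of $\mathcal P$ is at least
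$$2s(S-2N-1)+V-KN+H-K/2\ \ge\ 2sS+V+100KMN-32KN.$$
This contradicts (4). The main faces are therefore the rooms of a regular partition $\mathcal P'$.

*Step 4: $\mathcal P'$ is no longer than $\mathcal P$.* The boundaries of the rooms occur in both partitions. Any other cut of $\mathcal P'$ lies on a vertical side of a filler in a gap, or on the side of a plug away from its hub.

Let $B$ be such a filler, or the part of a plug in its outermost gap. The cuts just attributed to $B$ have length at most $2(2K+K/4)\le s$. If $\mathcal P$ has a horizontal cut inside $B$, that cut has length $s$ and pays for them.

Otherwise $B$ lies in one face of $\mathcal P$. Each of the sides in question touches an obstacle in positive length, so this face cannot extend through it. The cuts attributed to $B$ are then cuts of $\mathcal P$ as well. Different sets $B$ use different cuts of $\mathcal P$, which completes the proof. □

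Let $\delta_v=1$ for a double hub and $\delta_v=0$ for a single hub.

**Proposition 5.2** *There are integer polynomials $q_v$ of degree at most 2, independent of $K$ and of the functions $\kappa_v$, with the following property. Put*
$$\Psi(u)=\sum_v\Big[2(2A+1+2u_v)\,\kappa_v(u_v)+4(s+1)\delta_vu_v+q_v(u_v)\Big]-2\mu\sum_{vw\text{ active}}u_vu_w.\tag{5}$$
*Under (3), the least weight $W^*$ of a regular partition satisfies*
$$W_0-\max\Psi-T\ \le\ W^*\ \le\ W_0-\max\Psi$$
*for a constant $W_0$, where the maximum is over $\{0,\dots,M\}^N$. The $q_v$ have polynomially bounded coefficients. They and $W_0$ are computable in polynomial time.*

**Proof:** Count each empty filler as a rectangle of width 1 and height 0. This raises the weight by at most $T$. We minimize the modified weight.

Consider a horizontal side of a room, with level $\lambda$, that faces $c$ columns of wall and borders $\pi$ plugs. Raising $\lambda$ by one makes the room one unit taller, and makes $c$ fillers and $\pi$ plugs one unit shorter.

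As for widths, a column of an opening contains three rectangles if it lies in $I_v$, and five if it does not. Elsewhere each track has three rectangles in each column. So the modified weight is a constant minus
$$\sum_{\text{sides}}(c-1+\pi)\lambda+2\sum_v\delta_v\operatorname{width}(I_v).\tag{6}$$

The coefficients $c-1+\pi$ are nonnegative, so we may make every room as tall as possible. The sides of links then have levels in $[0,\Lambda]$. Let $u_v\ge0$ be the least integer with $I_v\subseteq I_v(u_v)$. The room of $v$ has level 0 at its base and level $\kappa_v(u_v)$ at its crown.

Enlarge $I_v$ to $I_v(u_v)$. These two levels do not change, and the levels of the links can only rise. Each added column gains at least $0.9K$ at the crown, and loses at most $2\Lambda$ in the terms of the links. So (6) does not decrease, and we may assume that $I_v=I_v(u_v)$ for all $v$.

This interval has $2(2A+1+2u_v)+1$ columns, and its width is a constant plus $2(s+1)u_v$. This gives the first two terms in the bracket of (5).

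For a side of a link, $c$ is a constant minus $2u_v$ for each hub $v$ of the link that has this wall as one of its walls. The level of the side is $\Lambda$, unless the wall is the base of a hub controlling the link. Sides of level $\Lambda$ thus contribute only one-variable terms and constants.

In the remaining case, let $v$ control the link $vw$. The level is $\mu(u_v+1)$, and the wall belongs to both hubs. The contribution is
$$(c_0-2u_v-2u_w)\,\mu(u_v+1)$$
for a constant $c_0$. Its only mixed term is $-2\mu u_vu_w$.

We collect all the other contributions of links into the polynomials $q_v$. They involve only $\mu$, $\Lambda$ and numbers of columns and plugs. □

### 5.4 Choice of the Crowns

**Theorem 5.1** *Deciding whether an instance has a partition of length at most a given bound is W[1]-hard with parameter $h$. Under ETH it cannot be done in time $f(h)\,n^{o(\sqrt h)}$ for any computable $f$. Both statements hold when $R$ is a rectangle, all holes are polygons, and the coordinates are integers bounded by a polynomial in $n$.*

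**Proof:** Take $f_v$ from Lemma 5.1 and $q_v$ from Proposition 5.2. Neither depends on $K$, so we may set
$$K=10\max\Big\{\Lambda T,\ \max_{v,u}|q_v(u)+\mu f_v(u)|\Big\},$$
$$\kappa_v(u)=\left\lfloor\frac{2(2A+1)K-4(s+1)\delta_vu-q_v(u)-\mu f_v(u)}{2(2A+1+2u)}\right\rfloor.$$

We check (3). Since $A\ge1000M$ and $s+1\le6K$, the fraction lies between $0.99K$ and $1.01K$. When $u$ increases by one, its numerator increases by at most $K/5$ and its denominator increases by 4. So the fraction decreases, and (3) holds.

The bracket in (5) now equals $2(2A+1)K-\mu f_v(u_v)-\varepsilon_v$, with a rounding error $0\le\varepsilon_v\le5A$. Put $W_1=W_0-2(2A+1)KN$. By Propositions 5.1 and 5.2, the optimal weight $W^*$ of $Q$ satisfies
$$W_1+\mu\min E-T\ \le\ W^*\ \le\ W_1+\mu\min E+5AN.$$
If the Grid Tiling instance is solvable, then $W^*\le W_1+5AN$. If it is not, then $\min E\ge1$ and $W^*\ge W_1+5AN+10$. The optimal lengths in the two cases are therefore separated by a computable threshold, with a gap of 10.

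It remains to make the outer boundary a rectangle. Enclose $Q$ in a rectangle $R'$ with a margin of 1, and enlarge $R'$ by 1 on each side to obtain $R$. Add to $Q$ the frame between $R'$ and $R$, and a horizontal channel of height 1 joining the frame to the left end of track 0. The part of $R'$ outside the channel and the outer boundary of $Q$ becomes one more polygonal hole.

A partition of $Q$ extends to the new instance with six cuts of length 1. Four are at the corners of the frame and two at the ends of the channel. Conversely, a partition of the new instance restricts to a partition of $Q$ that is no longer. So the optimum grows by at most 6, and the two cases remain separated.

The final instance has $h=O(g^2)$ holes and at least $\max\{g,m\}$ vertices. Its size, its coordinates and the time needed to build it are polynomial in $g$ and $m$. This proves W[1]-hardness. An algorithm running in time $f(h)\,n^{o(\sqrt h)}$ would solve Grid Tiling in time $f'(g)\,m^{o(g)}$ for a computable $f'$, contradicting ETH. □

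## 6 Conclusions and Future Investigations

The three measures of an instance play different roles in the bound $k^{O(\sqrt h)}n^{O(1)}$. The outer boundary enters only polynomially, the size of the holes gives the base, and their number gives the exponent. For polygonal holes, the order of this exponent is optimal under ETH. The lower bound applies to every exact method, including extensions of the integer programs of [13] to general holes.

The algorithm is of theoretical interest only. We have not tried to reduce the exponent of $n$, which is very large. Our lower bound needs holes with many vertices, so it does not show that the factor $\log h$ in Corollary 4.1 is necessary.

A natural next step is to use Proposition 4.1 inside a Branch-and-Price algorithm. Such an algorithm would branch on a few seams and then solve the resulting pieces independently with the set partitioning model.

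## References

[1] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of Finding Embeddings in a $k$-Tree. *SIAM J. Algebraic and Discrete Methods*, 8:277–284, 1987.

[2] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms.* Springer, 2015.

[3] D. Eppstein. Diameter and Treewidth in Minor-Closed Graph Families. *Algorithmica*, 27:275–291, 2000.

[4] D. Eppstein. Graph-Theoretic Solutions to Computational Geometry Problems. arXiv:0908.3916, 2009.

[5] T. F. Gonzalez and S. Q. Zheng. Bounds for Partitioning Rectilinear Polygons. *Proc. Symposium on Computational Geometry*, pages 281–287, 1985.

[6] T. F. Gonzalez and S. Q. Zheng. Improved Bounds for Rectangular and Guillotine Partitions. *J. Symbolic Computation*, 7:591–610, 1989.

[7] M. Hoffmann and Y. Okamoto. The Minimum Weight Triangulation Problem with Few Inner Points. *Computational Geometry*, 34:149–158, 2006.

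[8] H. Kim, J. Lee, and H.-K. Ahn. Rectangular Partitions of a Rectilinear Polygon. arXiv:2111.01970, 2021.

[9] A. Lingas, R. Y. Pinter, R. L. Rivest, and A. Shamir. Minimum Edge Length Partitioning of Rectilinear Polygons. *Proc. 20th Allerton Conference on Communication, Control, and Computing*, 1982.

[10] R. J. Lipton and R. E. Tarjan. A Separator Theorem for Planar Graphs. *SIAM J. Applied Mathematics*, 36:177–189, 1979.

[11] D. Marx. On the Optimality of Planar and Geometric Approximation Schemes. *Proc. 48th IEEE Symposium on Foundations of Computer Science*, pages 338–348, 2007.

[12] D. Marx and M. Pilipczuk. Optimal Parameterized Algorithms for Planar Facility Location Problems Using Voronoi Diagrams. *Proc. 23rd European Symposium on Algorithms*, pages 865–877, 2015.

[13] C. N. de Meneses and C. C. de Souza. Exact Solutions of Rectangular Partitions via Integer Programming. Technical Report IC-98-35, Instituto de Computação, Universidade Estadual de Campinas, 1998.

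[14] J. S. B. Mitchell. Guillotine Subdivisions Approximate Polygonal Subdivisions: A Simple Polynomial-Time Approximation Scheme for Geometric TSP, $k$-MST, and Related Problems. *SIAM J. Computing*, 28:1298–1309, 1999.

[15] N. Robertson and P. D. Seymour. Graph Minors. III. Planar Tree-Width. *J. Combinatorial Theory, Series B*, 36:49–64, 1984.
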